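# Optimal $k$-body Hamiltonian for many copies of a quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirokov found the Hamiltonian that gives a prescribed state mean energy at most $1$ and has the smallest Gibbs entropy at energy $E$. We ask what becomes of this optimum when only $k$-body interactions are allowed. We answer for $n$ copies of a faithful finite-dimensional state $\rho$, in the limit $n\to\infty$ with $k=\lfloor\kappa n\rfloor$.

Up to factors $e^{o(n)}$, the permutation-invariant admissible Hamiltonians have a greatest element in the operator order, and we give a formula for it. At $E=e^{nr}$ this yields a one-site formula for the optimal entropy per site and a regularized formula for the optimal conditional entropy. The restriction to $k$ bodies costs nothing per site for all $\rho$ if and only if $\kappa\ge\min\{1,2(1-e^{-r})\}$.

We give two applications to states whose $k$-site marginals are $\rho^{\otimes k}$. The first is a de Finetti reduction, optimal up to $e^{o(n)}$, for those that are permutation invariant. The second is the exact $\kappa$ from which the Stein exponent of $\sigma$ against all such states equals $D(\sigma\|\rho)$. For $\sigma$ close to $\rho$ this threshold is $2(1-F(\rho,\sigma))$, where $F$ is the Uhlmann fidelity.

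**Contents.** 1. Introduction. 2. Preliminaries. 3. The main results. 4. Properties of the energy exponent. 5. Optimal values of the entropy and the conditional entropy. 6. Examples. 7. Applications. Appendix.

## 1. Introduction

For a positive operator $H$, let $F_H(E)$ be the largest entropy of a state $\omega$ with $\operatorname{Tr}H\omega\le E$. This function governs continuity bounds under energy constraints [23]. Shirokov [21] minimized it over all grounded $H$ that give a fixed state $\varrho$ mean energy at most $1$. For $E\ge1$, outside the saturated case, his optimal Hamiltonian is proportional to the positive part of $c-\ln\varrho$ for a constant $c$.

If $\varrho=\rho^{\otimes n}$, then $c-\ln\varrho$ is a sum of one-site terms, but taking the positive part couples the sites. This raises the question: *what is the optimal Hamiltonian if each interaction may involve at most $k$ sites, and how large must $k$ be for this restriction to be harmless?*

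We treat faithful $\rho$ in finite dimension, with $k=\lfloor\kappa n\rfloor$ and $n\to\infty$. Nothing is assumed about the strength, geometry or commutativity of the interactions. We prove the following.

- **A)** A positive $k$-body $H$ satisfies $\operatorname{Tr}H\tau^{\otimes n}\le Q_\kappa(\tau)^n\operatorname{Tr}H\rho^{\otimes n}$ for all $\tau\ge0$. The one-site quantity $Q_\kappa$ is explicit and cannot be decreased (Theorem 1).
- **B)** One permutation-invariant admissible Hamiltonian dominates all the others up to $e^{o(n)}$. Within the same factor, in the operator order, it equals
$$\Big(\int\tau^{\otimes n}d\tau\Big)\Big(\int\tau^{\otimes n}Q_\kappa(\tau)^{-n}d\tau\Big)^{-1}$$
(Theorem 2). So the $k$-body problem for $\rho^{\otimes n}$ reduces to Shirokov's unrestricted problem for an explicit mixture of product states.
- **C)** The energy of this Hamiltonian on $\sigma^{\otimes n}$ has the unrestricted exponent $D(\sigma\|\rho)$ exactly when $\kappa$ is at least an explicit number $\kappa_c(\sigma)$ (Theorem 3). The state $\sigma$ need not commute with $\rho$.
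- **D)** At energies $e^{nr}$ the same Hamiltonian is asymptotically optimal for the entropy, the marginal entropies and the conditional entropy (Theorem 4).

For diagonal operators, problems about positive $k$-body Hamiltonians are dual to problems about $k$-wise independent random variables. These have been studied by moment methods, orthogonal polynomials and linear programming [20, 3, 19, 4]. Our trial Hamiltonians are operator versions of the squares and monomials used there. The commutative case appears below only as a specialization. Our subject is the operator statements, in which the states involved have no common eigenbasis.

The closest quantum results we know are the de Finetti reductions weighted by fidelity [11, 16]. In Section 7 we replace their weight by an optimal one for states with marginals $\rho^{\otimes k}$. Other extremal problems for $k$-local Hamiltonians, concerning the heat capacity and the number of low-energy states, are considered in [17] and [13].

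Section 3 contains A and B, Section 4 contains C, and Section 5 contains D. Examples and applications follow in Sections 6 and 7. The basic lemmas are proved in the Appendix.

## 2. Preliminaries

Throughout, $\mathcal H=\mathbb C^d$ with $2\le d<\infty$, $\rho$ is a state on $\mathcal H$ with smallest eigenvalue $p>0$, and $\rho_n=\rho^{\otimes n}$. We write $S$ for the von Neumann entropy, $D(\sigma\|\xi)=\operatorname{Tr}\sigma(\ln\sigma-\ln\xi)$ for the relative entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. An operator on $\mathcal H^{\otimes n}$ is *symmetric* if it commutes with the permutations of the sites.

An operator is *$k$-body* if it is a sum of terms each acting on at most $k$ sites. For $k\ge n$ this is no restriction. The admissible Hamiltonians form the set
$$\mathfrak M_{n,k}=\{H\ge0:\ H\text{ is }k\text{-body},\ \operatorname{Tr}H\rho_n\le1\}.$$
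It is compact, convex and invariant under permutations, it contains $I$, and
$$H\in\mathfrak M_{n,k},\ H'\in\mathfrak M_{m,l}\ \Longrightarrow\ H\otimes H'\in\mathfrak M_{n+m,k+l}.\tag{1}$$
We study
$$G_{n,k}(E)=\inf_{H\in\mathfrak M_{n,k}}F_H(E),\qquad E\ge1 .$$

**Note.** Requiring $H$ to be grounded, that is, to have smallest eigenvalue $h=0$, changes nothing. If $h<1$, then $(H-h)/(1-h)$ is admissible, and its set of states of energy at most $E$ is contained in that of $H$. If $h=1$, then $H=I$, which can be replaced by $0$.

For $\xi>0$ with $\operatorname{Tr}\xi\ge1$, let $\langle\xi\rangle_{\rm q}\le\xi$ be the state obtained by lowering the largest eigenvalues of $\xi$ to a common level. By [21, Theorem 1], the unrestricted optimum for a state $\varrho$ at energy $E$ is $S(\langle E\varrho\rangle_{\rm q})$. A state below $E\varrho$ has energy at most $E$ for the optimal Hamiltonian, so
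$$S(\langle\xi\rangle_{\rm q})=\max\{S(\omega):\ \omega\text{ is a state},\ \omega\le\xi\}.\tag{2}$$

Give the matrix space $M_d$ the Hilbert–Schmidt inner product. Let $d\tau$ be the law of $XX^*$ for $X$ uniform on its unit sphere, and put $\zeta_n=\int\tau^{\otimes n}d\tau$. The symmetric operators are spanned by the $X^{\otimes n}$, $X\in M_d$, and form a space of dimension $\nu_n\le(n+1)^{d^2}$. The state $\zeta_n$ commutes with all of them, and [9, 14]
$$\xi\le\nu_n(\operatorname{Tr}\xi)\,\zeta_n\quad\text{for every symmetric }\xi\ge0.\tag{3}$$

We also use the following standard facts.

- The logarithm is operator monotone, and $\Phi(\ln K)\le\ln\Phi(K)$ for unital completely positive $\Phi$ and $K>0$ (the operator Jensen inequality).
- For a state $\sigma$, nonzero $\xi\ge0$ and $K>0$ (see [6]),
$$\operatorname{Tr}\sigma\ln K\le D(\sigma\|\xi)+\ln\operatorname{Tr}K\xi .\tag{4}$$
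- $F(\rho,\sigma)\ge e^{-D(\sigma\|\rho)}$, and $F(\rho,\sigma)\le\operatorname{Tr}\rho T\cdot\operatorname{Tr}\sigma T^{-1}$ for all $T>0$ [1].
- Let $\mathcal P_n$ be the pinching by the spectral projectors of $\rho_n$. Then $K\le(n+1)^d\mathcal P_nK$ for $K\ge0$, and $S(\mathcal P_n\omega)\le S(\omega)+d\ln(n+1)$. Since $\mathcal P_n$ is the time average of the conjugations by $(\rho^{iu})^{\otimes n}$, it preserves $\mathfrak M_{n,k}$.

## 3. The main results

We first define $Q_\kappa$. Let $\mathcal V=M_d\oplus M_d$, with operators on $\mathcal H$ acting by left multiplication in both summands. Thus $\mathcal V\cong\mathcal H\otimes\mathbb C^{2d}$, and the vector $(X_1,X_2)$ has marginal $X_1X_1^*+X_2X_2^*$ on $\mathcal H$. Put $\Omega=(\rho^{1/2},0)$. Let $\Gamma$ be the operator on $\mathcal V$ equal to

- $0$ on $\Omega$,
- $2$ on the orthogonal complement of $\Omega$ in the first summand,
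- $1$ on the second summand.

For $\tau\ge0$, $t\in(0,1]$ and $\kappa>0$ set
$$W=\rho^{-1/2}\tau\rho^{-1/2},\qquad\Lambda_t(\tau)=\|W^{1/2}t^\Gamma W^{1/2}\|,\qquad Q_\kappa(\tau)=\min_{0<t\le1}t^{-\kappa}\Lambda_t(\tau).$$

The two blocks of $W^{1/2}t^\Gamma W^{1/2}$ are $t^2W+(1-t^2)|W^{1/2}\Omega\rangle\langle W^{1/2}\Omega|$ and $tW$. Recall that for $K>0$ one has $|v\rangle\langle v|\le K$ if and only if $\langle v|K^{-1}|v\rangle\le1$. Hence, for $t<1$ and $\tau\ne0$, the number $\Lambda_t(\tau)$ is the least $\lambda$ with
$$\lambda\ge t\|W\|\qquad\text{and}\qquad\operatorname{Tr}\rho\,(W-\lambda)(\lambda-t^2W)^{-1}\le0.\tag{5}$$

The function $\Lambda_t(\tau)=\|t^{\Gamma/2}Wt^{\Gamma/2}\|$ is convex and positively homogeneous in $\tau$. It is invariant under conjugation by unitaries commuting with $\rho$, and
$$\max\{\operatorname{Tr}\tau,\ t\|W\|\}\le\Lambda_t(\tau)\le\|W\|\le p^{-1}\operatorname{Tr}\tau.\tag{6}$$
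So the minimum defining $Q_\kappa$ can be taken over $t\in[p^{1/\kappa},1]$. It follows that $Q_\kappa$ is continuous and positively homogeneous, with $Q_\kappa(\tau)\ge\operatorname{Tr}\tau$ and $Q_\kappa(\rho)=1$.

**Theorem 1.** *For every positive $k$-body operator $H$ on $\mathcal H^{\otimes n}$, every $\tau\ge0$ and every $t\in(0,1]$,*
$$\operatorname{Tr}H\tau^{\otimes n}\le t^{-k}\Lambda_t(\tau)^n\operatorname{Tr}H\rho_n.\tag{7}$$
*In particular, $\operatorname{Tr}H\tau^{\otimes n}\le Q_\kappa(\tau)^n$ for $H\in\mathfrak M_{n,\lfloor\kappa n\rfloor}$. For every $\kappa>0$,*
$$\lim_{n\to\infty}\Big(\max_{H\in\mathfrak M_{n,\lfloor\kappa n\rfloor}}\operatorname{Tr}H\tau^{\otimes n}\Big)^{1/n}=Q_\kappa(\tau).\tag{8}$$

From now on $k=\lfloor\kappa n\rfloor$ unless stated otherwise. Define the symmetric positive invertible operators
$$\zeta_{n,\kappa}=\int\tau^{\otimes n}Q_\kappa(\tau)^{-n}d\tau,\qquad\widehat H_n=\zeta_n\,\zeta_{n,\kappa}^{-1}.$$

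**Theorem 2.** *Let $\kappa>0$.*

*A) Every symmetric $H\in\mathfrak M_{n,k}$ satisfies $H\le\nu_n\widehat H_n$.*

*B) There are symmetric $H_n^*\in\mathfrak M_{n,k}$ and numbers $c_n\ge1$ with $c_n=e^{o(n)}$ such that $\widehat H_n\le c_nH_n^*$.*

We call $H_n^*$ an *optimal $k$-body Hamiltonian* for $\rho^{\otimes n}$.

**Corollary 1.** *If $\omega$ is a symmetric state and $\operatorname{Tr}H_n^*\omega\le E$, then $\omega\le\nu_nc_nE\zeta_{n,\kappa}$. If $E\operatorname{Tr}\zeta_{n,\kappa}\ge1$, then*
$$S(\langle E\zeta_{n,\kappa}\rangle_{\rm q})\le G_{n,k}(E)\le F_{H_n^*}(E)\le S(\langle\nu_nc_nE\zeta_{n,\kappa}\rangle_{\rm q}).$$

**Remark 1.** Inequality (7) requires only that $H$ be positive. Its terms need not be positive, and $H$ need not be a sum of squares of low order.

**Remark 2.** We do not claim that $\widehat H_n$ is itself $k$-body. The operator $H_n^*$ comes from an existence argument, which gives no rate for $n^{-1}\ln c_n\to0$.

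*Proof of Theorem 1.* We may assume $\tau\ne0$. If $t=1$ or $k\ge n$, then (7) follows from $\tau\le\|W\|\rho$ and (6). Otherwise put
$$\lambda=\Lambda_t(\tau),\qquad B=tW/\lambda,\qquad A_0=(B-t)(I-tB)^{-1}.$$
By (5), $0\le B\le I$, $-tI\le A_0\le I$ and $\operatorname{Tr}\rho A_0\le0$. Choose $c\in[0,1)$ so that $A=(1-c)A_0+cI$ satisfies $\operatorname{Tr}\rho A=0$.

The increasing function $a\mapsto(t+a)/(1+ta)$ sends $A_0$ to $B$. Since $A\ge A_0$ and these operators commute, $(t+A)(I+tA)^{-1}\ge B$. Lemma 1 of the Appendix now gives
$$(t/\lambda)^n\operatorname{Tr}H\tau^{\otimes n}\le t^{n-k}\operatorname{Tr}H\rho_n,$$
which is (7).

To prove (8), let $\Pi_n$ be the spectral projector of $\Gamma_1+\dots+\Gamma_n$ on $\mathcal V^{\otimes n}$ for the interval $[0,k]$. By Lemma 2, each unit vector $Y$ in its range has marginal $\rho_n^{1/2}H\rho_n^{1/2}$ with $H\in\mathfrak M_{n,k}$. For this $H$ we have $\operatorname{Tr}H\tau^{\otimes n}=\langle Y|W^{\otimes n}|Y\rangle$. Therefore, for every state $\vartheta$ on $\mathcal V$,
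$$\max_H\operatorname{Tr}H\tau^{\otimes n}\ge\|\Pi_nW^{\otimes n}\Pi_n\|\ge\operatorname{Tr}\Pi_n(W^{1/2}\vartheta W^{1/2})^{\otimes n}.$$
The last expression equals $\sum_{j_1+\dots+j_n\le k}a_{j_1}\cdots a_{j_n}$, where $a_j$ is the weight of $W^{1/2}\vartheta W^{1/2}$ on the eigenspace $\Gamma=j$. If $\vartheta$ is faithful, then $a_0>0$. By Cramér's theorem, the $n$-th root of the sum then tends to
$$\inf_{s\ge0}e^{\kappa s}\operatorname{Tr}\vartheta W^{1/2}e^{-s\Gamma}W^{1/2}.$$
Mixing $\vartheta$ with a small multiple of a faithful state shows that this infimum is a lower bound for the limit inferior in (8) for every $\vartheta$. The function under the infimum is linear in $\vartheta$ and convex in $s$. By the minimax theorem, the maximum of the infimum over $\vartheta$ is $Q_\kappa(\tau)$. $\square$

*Proof of Theorem 2.* A) By Theorem 1,
$$\operatorname{Tr}H\zeta_{n,\kappa}\le1\qquad\text{for all }H\in\mathfrak M_{n,k}.\tag{9}$$
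Apply (3) to $\zeta_{n,\kappa}^{1/2}H\zeta_{n,\kappa}^{1/2}$ and conjugate by $\zeta_{n,\kappa}^{-1/2}$.

B) Put
$$q(X)=Q_\kappa(XX^*),\qquad u(X)=\operatorname{Tr}\widehat H_n(XX^*)^{\otimes n}=\|\widehat H_n^{1/2}X^{\otimes n}\|_2^2.$$
The function $u$ is subharmonic on $M_d$. The function $u/q^n$ is homogeneous of degree zero. Its average over the unit sphere, and so over any ball centred at $0$, is $\operatorname{Tr}\widehat H_n\zeta_{n,\kappa}=1$.

Fix $\varepsilon>0$. Choose $\delta\in(0,1)$ such that $q(X)\le e^\varepsilon q(X_0)$ whenever $\|X_0\|_2=1$ and $\|X-X_0\|_2\le\delta$. The ball of radius $\delta$ about $X_0$ lies in the ball of radius $1+\delta$ about $0$. So the sub-mean value inequality gives
$$u(X_0)\le(1+1/\delta)^{2d^2}e^{\varepsilon n}q(X_0)^n .$$
By homogeneity this holds for all $X_0$. Lemma 3 then gives a symmetric $H\in\mathfrak M_{n,k}$ with $\widehat H_n\le C_\varepsilon\nu_ne^{2\varepsilon n}H$.

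Let $c_n\ge1$ be the least constant for which $\widehat H_n\le c_nH$ holds with some symmetric $H\in\mathfrak M_{n,k}$. It exists by compactness. Since $\varepsilon$ was arbitrary, $c_n=e^{o(n)}$. $\square$

*Proof of Corollary 1.* The symmetric operator $\widehat H_n^{1/2}\omega\widehat H_n^{1/2}$ has trace at most $c_nE$. Apply (3) and conjugate by $\widehat H_n^{-1/2}$ to get the first claim. By concavity, $F_{H_n^*}(E)$ is attained at a symmetric state, so (2) gives the upper bound. By (9), the state $\langle E\zeta_{n,\kappa}\rangle_{\rm q}$ has energy at most $E$ for every admissible $H$, which gives the lower bound. $\square$

## 4. Properties of the energy exponent

For a state $\sigma$ on $\mathcal H$ and arbitrary $n,k$, let
$$L_{n,k}(\sigma)=\sup\{\operatorname{Tr}\sigma^{\otimes n}\ln H:\ H\in\mathfrak M_{n,k},\ H>0\}.$$
By (4), $0\le L_{n,k}(\sigma)\le nD(\sigma\|\rho)$. By (1), $L_{n,k}$ is superadditive in $(n,k)$. So we can define the *energy exponent*
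$$I_\kappa(\sigma)=\lim_{n\to\infty}\tfrac1nL_{n,\lfloor\kappa n\rfloor}(\sigma)=\sup_n\tfrac1nL_{n,\lfloor\kappa n\rfloor}(\sigma)\le D(\sigma\|\rho).\tag{10}$$
Put also
$$\kappa_c(\sigma)=2-\inf\{\operatorname{Tr}\sigma T^{-1}:\ 0<T\le I,\ \operatorname{Tr}\rho T\le\tfrac12\}.\tag{11}$$

**Theorem 3.** *Let $\kappa>0$ and let $\sigma$ be any state on $\mathcal H$.*

*A) $I_\kappa(\sigma)=\lim_n\frac1n\operatorname{Tr}\sigma^{\otimes n}\ln H_n^*=\lim_n\frac1nD(\sigma^{\otimes n}\|\zeta_{n,\kappa})$.*

*B) $I_\kappa(\sigma)$ is lower semicontinuous in $\sigma$ and concave in $\kappa$. If $\sigma\ne\rho$ and $0<\varepsilon<1$, then*
$$I_\kappa((1-\varepsilon)\sigma+\varepsilon\rho)<I_\kappa(\sigma).\tag{12}$$

*C) If $\sigma$ and $\rho$ are diagonal in the same basis, then*
$$I_\kappa(\sigma)=\min_\tau\,[D(\sigma\|\tau)+\ln Q_\kappa(\tau)],\tag{13}$$
*where $\tau$ runs over the diagonal states.*

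*D) $I_\kappa(\sigma)=D(\sigma\|\rho)$ if and only if $\kappa\ge\kappa_c(\sigma)$. With $F=F(\rho,\sigma)$, one always has $\kappa_c(\sigma)\le\min\{1,2(1-F)\}$. If $\sigma\le4F\rho$, then $\kappa_c(\sigma)=2(1-F)$.*

**Remark 3.** If $\sigma$ does not commute with $\rho$ and $\kappa<\kappa_c(\sigma)$, we have only the limit formula A for the exponent. Such regularizations are needed in general for mixtures of product states [5]. The threshold (11) needs no regularization.

*Proof.* A) By the operator Jensen inequality, the supremum defining $L_{n,k}$ can be restricted to symmetric $H$. By Theorem 2, both $L_{n,k}(\sigma)$ and $\operatorname{Tr}\sigma^{\otimes n}\ln H_n^*$ differ by $o(n)$ from
$$\operatorname{Tr}\sigma^{\otimes n}\ln\widehat H_n=D(\sigma^{\otimes n}\|\zeta_{n,\kappa})-D(\sigma^{\otimes n}\|\zeta_n).$$
The last relative entropy lies in $[0,\ln\nu_n]$ by (3).

B) By (10), $I_\kappa$ is a supremum of continuous functions of $\sigma$. Concavity in $\kappa$ follows from superadditivity, by splitting the sites into two groups.

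Let $\sigma\ne\rho$. We first show that $I_\kappa(\sigma)/\kappa$ is strictly decreasing. Choose a Hermitian $X$ with $\operatorname{Tr}\rho X=0$, $\operatorname{Tr}\rho X^2=1$ and $\operatorname{Tr}\sigma X\ne0$. The operator
$$\tfrac12\big(I+m^{-1}(X_1+\dots+X_m)^2\big)$$
belongs to $\mathfrak M_{m,2}$. The law of large numbers shows that $L_{m,2}(\sigma)\to\infty$. By (10), $I_\kappa(\sigma)/\kappa$ is therefore unbounded as $\kappa\to0$. This ratio is nonincreasing, since $I_\kappa$ is concave and nonnegative. If it took the same value at two points, concavity would bound it by that value near $0$. So it is strictly decreasing.

Next, $((1-\varepsilon)\sigma+\varepsilon\rho)^{\otimes n}$ is the average of $\sigma^{\otimes J}\otimes\rho^{\otimes J^c}$ over a random set $J$ of sites with $\mathbb E|J|=(1-\varepsilon)n$. The map $H\mapsto\operatorname{Tr}_{J^c}(\rho^{\otimes J^c}H)$ is unital and completely positive, and it sends $\mathfrak M_{n,k}$ into $\mathfrak M_{|J|,k}$. Hence
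$$\operatorname{Tr}(\sigma^{\otimes J}\otimes\rho^{\otimes J^c})\ln H\le L_{|J|,k}(\sigma)\le|J|\,I_{\kappa n/|J|}(\sigma).$$
The function $x\mapsto xI_{\kappa n/x}(\sigma)$, extended by $0$ at $x=0$, is concave. Averaging over $J$ gives
$$I_\kappa((1-\varepsilon)\sigma+\varepsilon\rho)\le(1-\varepsilon)I_{\kappa/(1-\varepsilon)}(\sigma)<I_\kappa(\sigma).$$

C) Denote the right side of (13) by $R(\sigma)$. It is nonnegative and lower semicontinuous on diagonal states. By (4) and Theorem 1, $I_\kappa(\sigma)\le R(\sigma)$.

Let $\Delta$ delete the off-diagonal entries. Convexity and invariance of $\Lambda_t$ give $Q_\kappa(\Delta\tau)\le Q_\kappa(\tau)$. So the diagonal entry of $\zeta_{n,\kappa}$ at a word with empirical distribution $\pi$ is at most $e^{-n(S(\pi)+R(\pi))}$. Data processing under $\Delta^{\otimes n}$ yields
$$\tfrac1nD(\sigma^{\otimes n}\|\zeta_{n,\kappa})\ge\mathbb E[S(\pi)+R(\pi)]-S(\sigma),$$
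where the word has law $\sigma^{\otimes n}$. Now use A, the law of large numbers and Fatou's lemma.

D) For Hermitian $Z$ on $\mathcal H$, the inequality $Z\le\Gamma$ on $\mathcal V$ means that $Z\le I$ and $2\operatorname{Tr}\rho(2-Z)^{-1}\le1$. The substitution $T=(2-Z)^{-1}$ and semidefinite duality give
$$\kappa_c(\sigma)=\sup_{Z\le\Gamma}\operatorname{Tr}\sigma Z=\min\{\operatorname{Tr}\vartheta\Gamma:\ \vartheta\text{ a state on }\mathcal V\text{ with marginal }\sigma\}.\tag{14}$$
There is no duality gap because $Z=-I$ is strictly feasible.

*Suppose $\kappa>\kappa_c(\sigma)$.* Take a minimizer $\vartheta$ in (14). By the law of large numbers, $\operatorname{Tr}\Pi_n\vartheta^{\otimes n}\to1$. So the normalized marginal $\sigma_n$ of $\Pi_n\vartheta^{\otimes n}\Pi_n$ satisfies $\|\sigma_n-\sigma^{\otimes n}\|_1\to0$. By Lemma 2, $\sigma_n=\rho_n^{1/2}H\rho_n^{1/2}$ with $H\in\mathfrak M_{n,k}$. Put
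$$H'=\tfrac12(\mathcal P_nH+I)\in\mathfrak M_{n,k},\qquad\xi=H'\rho_n=\tfrac12(\mathcal P_n\sigma_n+\rho_n).$$
Since $\|\ln\xi\|=O(n)$ and $\xi\ge\frac12\mathcal P_n\sigma_n$,
$$-\operatorname{Tr}\sigma^{\otimes n}\ln\xi=-\operatorname{Tr}(\mathcal P_n\sigma_n)\ln\xi+o(n)\le S(\mathcal P_n\sigma_n)+o(n)\le nS(\sigma)+o(n).$$
The last step uses the Fannes inequality. As $\ln H'=\ln\xi-\ln\rho_n$, we obtain $I_\kappa(\sigma)\ge D(\sigma\|\rho)$. The case $\kappa=\kappa_c(\sigma)$ follows because a concave function on $(0,\infty)$ is continuous.

*Suppose $\kappa<\kappa_c(\sigma)$.* Take $Z\le\Gamma$ with $\operatorname{Tr}\sigma Z>\kappa$. For small $s>0$ put $W=e^{sZ}$, $\tau=\rho^{1/2}W\rho^{1/2}$ and $t=e^{-s}$. Then
$$W^{1/2}t^\Gamma W^{1/2}=I-s(\Gamma-Z)+O(s^2),$$
so $\ln Q_\kappa(\tau)\le\kappa s+O(s^2)$. Fix $s$ such that $\gamma=\operatorname{Tr}\sigma\ln W-\ln Q_\kappa(\tau)$ is positive.

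For invertible $H\in\mathfrak M_{n,k}$ put $\xi=(\mathcal P_nH)\rho_n$. By Theorem 1,
$$\operatorname{Tr}\xi W^{\otimes n}=\operatorname{Tr}(\mathcal P_nH)\tau^{\otimes n}\le Q_\kappa(\tau)^n.$$
By (4), $D(\sigma^{\otimes n}\|\xi)\ge n\gamma$. The pinching inequality now gives
$$\operatorname{Tr}\sigma^{\otimes n}\ln H-d\ln(n+1)\le nD(\sigma\|\rho)-D(\sigma^{\otimes n}\|\xi)\le n\big(D(\sigma\|\rho)-\gamma\big).$$
Hence $I_\kappa(\sigma)<D(\sigma\|\rho)$.

Finally, every $T$ in (11) satisfies $\operatorname{Tr}\sigma T^{-1}\ge\max\{1,2F\}$. This proves the upper bound on $\kappa_c$. The operator
$$T_0=\frac1{2\sqrt F}\,\rho^{-1/2}(\rho^{1/2}\sigma\rho^{1/2})^{1/2}\rho^{-1/2}$$
satisfies $\operatorname{Tr}\rho T_0=\frac12$ and $\sigma=4F\,T_0\rho T_0$. If $\sigma\le4F\rho$, then $T_0\le I$ by monotonicity of the square root. In that case $T=(1-\delta)T_0+\delta I/2$ is feasible and $\operatorname{Tr}\sigma T^{-1}\le2F/(1-\delta)$. Let $\delta\to0$. $\square$

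## 5. Optimal values of the entropy and the conditional entropy

Let each site consist of systems $A_1A_2A_3$, where $A_2$ and $A_3$ may be trivial. For a state $\omega$ of any number $n$ of sites put
$$f(\omega)=S(\omega_{A_1^nA_2^n})-S(\omega_{A_2^n}).$$
This covers the entropy, the marginal entropies and the conditional entropy. Define $F_H^f$ and $G_{n,k}^f$ as $F_H$ and $G_{n,k}$, with $f$ in place of $S$.

**Theorem 4.** *For all $\kappa>0$ and $r>0$,*
$$\lim_{n\to\infty}\tfrac1nG^f_{n,k}(e^{nr})=\lim_{n\to\infty}\tfrac1nF^f_{H_n^*}(e^{nr})=g^f_\kappa(r):=\max\{f(\sigma):I_\kappa(\sigma)\le r\}.$$
*For the entropy,*
$$g^S_\kappa(r)=\max\{S(\sigma):\ D(\sigma\|\tau)+\ln Q_\kappa(\tau)\le r\},\tag{15}$$
*where $\sigma$ and $\tau$ run over the states diagonal in a fixed eigenbasis of $\rho$.*

The unrestricted problem is the case $\kappa=1$. By Theorem 3D its value is $g_1^f(r)=\max\{f(\sigma):D(\sigma\|\rho)\le r\}$.

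**Corollary 2.** *If $\kappa\ge\min\{1,2(1-e^{-r})\}$, then $g^f_\kappa(r)=g^f_1(r)$ for every faithful $\rho$ in every finite dimension and every $f$ as above. For each smaller $\kappa>0$ there is such a $\rho$ with $g_\kappa^S(r)>g_1^S(r)$.*

*Proof of Theorem 4.* The maximum exists by lower semicontinuity of $I_\kappa$.

*Lower bound.* Let $I_\kappa(\sigma)<r$. Lemma 4 gives states $\sigma_n$ with $\|\sigma_n-\sigma^{\otimes n}\|_1\to0$ whose energy is at most $e^{nr}$ for all $H\in\mathfrak M_{n,k}$ and all large $n$. By the Alicki–Fannes inequality [2], $f(\sigma_n)=nf(\sigma)+o(n)$. By (12), every state with $I_\kappa\le r$ is a limit of states with $I_\kappa<r$. Thus $\liminf\frac1nG^f_{n,k}(e^{nr})\ge g_\kappa^f(r)$.

*Upper bound.* Since $f$ is concave, $F^f_{H_n^*}(e^{nr})$ is attained at a symmetric state $\omega_n$. Symmetrizing $H$ and using Theorem 2 gives
$$\operatorname{Tr}H\omega_n\le\nu_nc_ne^{nr}\qquad\text{for all }H\in\mathfrak M_{n,k}.\tag{16}$$
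Pass to a subsequence along which $f(\omega_n)/n$ tends to its upper limit and, for every $l$, the $l$-site marginal $\omega_n^{(l)}$ converges. The limits form a consistent symmetric family. By the quantum de Finetti theorem [22], they equal $\int\sigma^{\otimes l}\mu(d\sigma)$ for a single probability measure $\mu$.

We claim that $I_\kappa\le r$ on the support of $\mu$. Fix $l$ and an invertible $K\in\mathfrak M_{l,\lfloor\kappa l\rfloor}$. Put
$$m=\lfloor n/l\rfloor,\qquad H=K^{\otimes m}\otimes I\in\mathfrak M_{n,k},\qquad\varphi(\sigma)=l^{-1}\operatorname{Tr}\sigma^{\otimes l}\ln K.$$
The observable $Y_n=(ml)^{-1}\ln H$ is an average over $m$ disjoint blocks and is bounded uniformly in $n$. In the expansion of $Y_n^j$, terms with a repeated block contribute $O(1/m)$. Hence $\operatorname{Tr}\omega_nY_n^j\to\int\varphi^jd\mu$ for every $j$. So the law of $Y_n$ in $\omega_n$ converges to the law of $\varphi$ under $\mu$.

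By (16) and Markov's inequality, the probability that $Y_n>r+\delta$ tends to $0$ for each $\delta>0$. Therefore $\varphi\le r$ on the support of $\mu$. Since $l$ and $K$ were arbitrary, the claim follows from (10).

By strong subadditivity, $f(\omega_n)\le mf(\omega_n^{(l)})+l\ln d$. Also,
$$f\Big(\int\sigma^{\otimes l}d\mu\Big)\le l\int f\,d\mu+\ln\nu_l .$$
To see this, bound the entropy of $A_2^l$ from below by concavity. Bound the entropy of $A_1^lA_2^l$ from above by the mean of $-\ln\zeta_l$, with $\zeta_l$ formed for $A_1A_2$, and use (3). It follows that
$$\lim f(\omega_n)/n\le g_\kappa^f(r)+l^{-1}\ln\nu_l.$$
Let $l\to\infty$.

*Formula (15).* The map $\Delta^{\otimes n}$ preserves $\mathfrak M_{n,k}$, so the operator Jensen inequality gives $I_\kappa(\Delta\sigma)\le I_\kappa(\sigma)$. Since $S(\Delta\sigma)\ge S(\sigma)$, diagonal $\sigma$ suffice, and (13) applies. $\square$

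*Proof of Corollary 2.* Let $\kappa\ge\min\{1,2(1-e^{-r})\}$ and $D(\sigma\|\rho)>r$. Choose $\sigma'$ on the segment from $\rho$ to $\sigma$ with $D(\sigma'\|\rho)=r$. Then $F(\rho,\sigma')\ge e^{-r}$, so $I_\kappa(\sigma')=r$ by Theorem 3D. By (12), $I_\kappa(\sigma)>r$. Together with (10), this shows that $\{I_\kappa\le r\}=\{D(\cdot\|\rho)\le r\}$.

For the converse, put $y_0=1-e^{-r}$ and let $\kappa<\min\{1,2y_0\}$. Choose $a,b\in(0,1]$ with
$$2-1/b>\kappa,\qquad y_0a+(1-y_0)b<\tfrac12.$$
For $y\in(y_0,1)$, let $x\in(0,y)$ solve
$$x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}=r.$$
Then $x\to0$ as $y\downarrow y_0$. Fix $y$ so close to $y_0$ that $ya+(1-y)b\le\frac12$ and $2-x/a-(1-x)/b>\kappa$. For an integer $N>1/x$ put
$$\rho=y\oplus\tfrac{1-y}NI_N,\qquad\sigma=x\oplus\tfrac{1-x}NI_N.$$

If $D(\sigma'\|\rho)\le r$, then the first diagonal entry $z$ of $\sigma'$ is at least $x$. Moreover, $S(\sigma')\le h(z)+(1-z)\ln N$, where $h$ is the binary entropy. This bound decreases for $z\ge1/(N+1)$. So $g_1^S(r)=S(\sigma)$.

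The choice $T=a\oplus bI_N$ in (11) gives $\kappa_c(\sigma)>\kappa$, and hence $I_\kappa(\sigma)<r$. By (13), this strict inequality persists when $\sigma$ is moved slightly towards the maximally mixed state. That move increases the entropy. $\square$

## 6. Examples

**Example 1.** Let $\rho=\operatorname{diag}(1-p,p)$ and $\sigma=\operatorname{diag}(1-x,x)$ with $p<x<\frac12$, and let $r=D(\sigma\|\rho)$. The unrestricted optimal entropy per site is $h(x)$. By (12), (13) and Theorem 3D, $k$-body Hamiltonians attain it if and only if $\kappa\ge\kappa_c(\sigma)$.

Diagonal $T$ suffice in (11), by operator convexity of the inverse. The operator $T_0$ satisfies $T_0\le I$ exactly when $x\le4p(1-p)$. Otherwise the optimal $T$ has second entry $1$. This gives
$$\kappa_c(\sigma)=\begin{cases}2\big(\sqrt{x(1-p)}-\sqrt{p(1-x)}\big)^2,&x\le4p(1-p),\\[4pt]\dfrac{x-2p}{1-2p},&x\ge4p(1-p).\end{cases}$$
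As $x\downarrow p$ one has $\kappa_c\sim r$. So for small $r$ the required number of interacting sites is close to $\ln E$.

**Example 2.** Let $\rho$ and $\sigma$ be qubit states whose Bloch vectors have the same length $\ell\in(0,1)$ and make an angle $\alpha$. If $\alpha$ is small enough that $\sigma\le4F\rho$, then
$$\kappa_c(\sigma)=2\ell^2\sin^2\frac\alpha2,\qquad D(\sigma\|\rho)=\ell\sin^2\frac\alpha2\,\ln\frac{1+\ell}{1-\ell}.$$
Here $\kappa_c/D=\ell/\operatorname{artanh}\ell<1$, whereas the same ratio tends to $1$ in Example 1. Thus a small rotation of $\rho$ needs fewer bodies per unit of relative entropy than a small change of its spectrum.

## 7. Applications

Let $0<\kappa\le1$. Denote by $\mathfrak S_{n,k}$ the set of states on $\mathcal H^{\otimes n}$ all of whose $k$-site marginals equal $\rho^{\otimes k}$. These states may be entangled. Each has energy at most $1$ for every $H\in\mathfrak M_{n,k}$. Conversely, for $\xi\ge0$,
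$$\operatorname{Tr}H\xi\le1\ \text{ for all }H\in\mathfrak M_{n,k}\quad\Longrightarrow\quad\xi\le\omega\ \text{ for some }\omega\in\mathfrak S_{n,k}.\tag{17}$$
Indeed, $H\mapsto\operatorname{Tr}H(\rho_n-\xi)$ is then a positive functional on the Hermitian $k$-body operators. This space contains $I$, so Krein's extension theorem represents the functional by some $\xi'\ge0$. Take $\omega=\xi+\xi'$.

### 7.1. Optimal de Finetti reduction under marginal constraints

**Proposition 1.** *Every symmetric $\omega\in\mathfrak S_{n,k}$ satisfies*
$$\omega\le\nu_nc_n\int\tau^{\otimes n}Q_\kappa(\tau)^{-n}d\tau,$$
*where $\nu_nc_n=e^{o(n)}$ does not depend on $\omega$. Some symmetric $\omega\in\mathfrak S_{n,k}$ dominates the integral.*

*Proof.* The first claim is Corollary 1 with $E=1$. The second follows from (9), (17) and symmetrization. $\square$

The reductions of [11, 16] have a polynomial prefactor and the weight $F(\omega,\tau^{\otimes n})$. By monotonicity of the fidelity, they give the weight $F(\rho,\tau)^k$ on $\mathfrak S_{n,k}$. From (6), for every state $\tau$,
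$$Q_\kappa(\tau)\ge\|W\|^\kappa\ge e^{\kappa D(\tau\|\rho)}\ge F(\rho,\tau)^{-\kappa}.$$
The middle inequality is strict for faithful $\tau\ne\rho$. So our weight is exponentially smaller at every such $\tau$, at the price of a subexponential prefactor.

### 7.2. Stein's lemma when only the marginals are known

Fix $\epsilon\in(0,1)$ and a state $\sigma$. Consider testing $\sigma^{\otimes n}$ against all of $\mathfrak S_{n,k}$, and let
$$\beta_n=\min\Big\{\max_{\omega\in\mathfrak S_{n,k}}\operatorname{Tr}P\omega:\ 0\le P\le I,\ \operatorname{Tr}P\sigma^{\otimes n}\ge1-\epsilon\Big\}.$$

**Proposition 2.** *One has $\lim_n-\frac1n\ln\beta_n=I_\kappa(\sigma)$. Thus the exponent $D(\sigma\|\rho)$ of the quantum Stein lemma [15, 18] is retained if and only if $\kappa\ge\kappa_c(\sigma)$.*

*Proof.* Let $a<I_\kappa(\sigma)$. Choose an invertible $K\in\mathfrak M_{l,\lfloor\kappa l\rfloor}$ with $\operatorname{Tr}\sigma^{\otimes l}\ln K>la$. Let $P$ be the spectral projector of $K^{\otimes\lfloor n/l\rfloor}\otimes I$ for $[e^{na},\infty)$. The law of large numbers gives $\operatorname{Tr}P\sigma^{\otimes n}\to1$. Markov's inequality gives $\operatorname{Tr}P\omega\le e^{-na}$ on $\mathfrak S_{n,k}$.

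Let $a>I_\kappa(\sigma)$. By Lemma 4 and (17), for large $n$ there are $\omega_n\in\mathfrak S_{n,k}$ with $\omega_n\ge e^{-na}\sigma_n$, where $\|\sigma_n-\sigma^{\otimes n}\|_1\to0$. Hence $\beta_n\ge(1-\epsilon-o(1))e^{-na}$. $\square$

## Appendix

### A-1. Basic lemmas

The first lemma turns locality into a zero of high order. The use of such zeros together with conformal maps is familiar from extremal problems for polynomials; see [7].

**Lemma 1.** *Let $H\ge0$ be $k$-body with $k\le n$. Let $A=A^*$ satisfy $\|A\|\le1$ and $\operatorname{Tr}\rho A=0$, and put $M(z)=(z+A)(I+zA)^{-1}$. Then for $|z|<1$,*
$$\big|\operatorname{Tr}H(\rho^{1/2}M(z)\rho^{1/2})^{\otimes n}\big|\le|z|^{n-k}\operatorname{Tr}H\rho_n.$$

*Proof.* The trace on the left is a holomorphic function $\phi(z)$ on the unit disc. By the spectral theorem, $\|M(z)\|\le1$. Since $\rho_n^{1/2}H\rho_n^{1/2}\ge0$, it follows that $|\phi|\le\operatorname{Tr}H\rho_n$.

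Each term of $H$ is the identity on at least $n-k$ sites. Its contribution to $\phi$ therefore has the factor $(\operatorname{Tr}\rho M(z))^{n-k}$. As $\operatorname{Tr}\rho M(0)=0$, the function $\phi$ vanishes to order at least $n-k$ at $0$. Apply the Schwarz lemma. $\square$

**Lemma 2.** *Let $Y\in\mathcal V^{\otimes n}$ lie in the spectral subspace $\Gamma_1+\dots+\Gamma_n\le k$. Then its marginal on $\mathcal H^{\otimes n}$ is $\rho_n^{1/2}H\rho_n^{1/2}$ for a positive $k$-body $H$ with $\operatorname{Tr}H\rho_n=\|Y\|^2$.*

*Proof.* Write $Y=\bigoplus_JY_J$, where $J$ is the set of sites at which the second summand of $\mathcal V$ is taken and $Y_J\in M_d^{\otimes n}$. The marginal is $\sum_JY_JY_J^*$.

Each $Y_J$ is a sum of elementary tensors in which at most $(k-|J|)/2$ factors outside $J$ differ from $\rho^{1/2}$. Hence $Y_J=\rho_n^{1/2}R_J$, where each term of $R_J$ acts on $J$ and on at most $(k-|J|)/2$ other sites. Then $R_JR_J^*$ is $k$-body. Take $H=\sum_JR_JR_J^*$. $\square$

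### A-2. From product states to the operator order

The idea of the next lemma is that a submultiplicative norm on polynomials is asymptotically a supremum norm. Finski [12] proves this principle for section rings. Here we obtain the form we need from the holomorphic functional calculus of Shilov, Arens–Calderón and Waelbroeck [8, Ch. I, §4], through the following consequence of its continuity.

> Let $x_1,\dots,x_m$ be elements of a commutative unital Banach algebra. Let $U\subset\mathbb C^m$ be an open set containing $(\chi(x_1),\dots,\chi(x_m))$ for every character $\chi$. Then there is a constant $C$ such that $\|P(x_1,\dots,x_m)\|\le C\sup_U|P|$ for all polynomials $P$.

**Lemma 3.** *For $\kappa,\varepsilon>0$ there is a constant $C$, independent of $n$, with the following property. If $K\ge0$ is symmetric and $\operatorname{Tr}K\tau^{\otimes n}\le Q_\kappa(\tau)^n$ for all $\tau\ge0$, then $K\le C\nu_ne^{\varepsilon n}H$ for some symmetric $H\in\mathfrak M_{n,\lfloor\kappa n\rfloor}$.*

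*Proof. Step 1: a Banach algebra.* Let $P$ be a homogeneous holomorphic polynomial of degree $n$ on $M_d$. Define $\|P\|$ as the infimum of the numbers $c>0$ for which there are a linear functional $\ell$ on $M_d^{\otimes n}$ and an operator $H\in\mathfrak M_{n,\lfloor\kappa n\rfloor}$ with
$$P(X)=\ell(X^{\otimes n})\ \text{ for all }X,\qquad|\ell(Z)|^2\le c^2\operatorname{Tr}HZZ^*\ \text{ for all }Z\in M_d^{\otimes n}.\tag{18}$$
For $n=0$ this is the absolute value. The quantity is finite, as one may take $H=I$. It is positive for $P\ne0$, since the admissible operators form a bounded set. The triangle inequality follows from convexity of the admissible set and the bound
$$|\ell_1(Z)+\ell_2(Z)|^2\le(c_1+c_2)^2\operatorname{Tr}\frac{c_1H_1+c_2H_2}{c_1+c_2}ZZ^*.$$
The inequality in (18) compares positive Hermitian forms, so it is preserved by tensor products. Together with (1), this gives $\|P_1P_2\|\le\|P_1\|\,\|P_2\|$.

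Extend the norm to all polynomials by summing over homogeneous components. The completion is a commutative unital Banach algebra generated by the $d^2$ coordinates.

*Step 2: its characters.* A character acts on polynomials as evaluation at some $X\in M_d$, and it satisfies $|P(X)|\le\|P\|$. Fix $H\in\mathfrak M_{n,\lfloor\kappa n\rfloor}$ and put
$$a=\operatorname{Tr}H(XX^*)^{\otimes n},\qquad\ell(Z)=\operatorname{Tr}(X^{\otimes n})^*HZ.$$
By the Cauchy–Schwarz inequality, the polynomial defined by $\ell$ has norm at most $\sqrt a$. Its value at $X$ is $a$, so $a\le1$. This holds for all $n$ and $H$, and (8) gives $Q_\kappa(XX^*)\le1$.

Since $Q_\kappa$ is continuous, the functional calculus applies with $U=\{X:Q_\kappa(XX^*)<e^\varepsilon\}$.

*Step 3: the majorant.* Let $E_1,\dots,E_{\nu_n}$ be an orthonormal basis of the symmetric operators. Put $P_j(X)=\operatorname{Tr}E_j^*K^{1/2}X^{\otimes n}$. On $U$ we have
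$$|P_j(X)|^2\le\operatorname{Tr}K(XX^*)^{\otimes n}\le e^{\varepsilon n}.$$
So there are $\ell_j$ and $H_j$ satisfying (18) for $P_j$ with $c^2=Ce^{\varepsilon n}$, where $C$ does not depend on $n$, $j$ or $K$.

The $X^{\otimes n}$ span the symmetric operators. Hence $\ell_j(Z)=\operatorname{Tr}E_j^*K^{1/2}Z$ for every symmetric $Z$. Take $Z=\omega^{1/2}$ for a symmetric state $\omega$. Since $K^{1/2}Z$ is symmetric,
$$\operatorname{Tr}K\omega=\sum_j|\ell_j(Z)|^2\le Ce^{\varepsilon n}\sum_j\operatorname{Tr}H_j\omega .$$
Let $H$ be the symmetrization of $\nu_n^{-1}\sum_jH_j$. The symmetric operator $C\nu_ne^{\varepsilon n}H-K$ has nonnegative mean in every symmetric state, and hence in every state. $\square$

### A-3. Low-energy approximation of product states

**Lemma 4.** *If $a>I_\kappa(\sigma)$, there are states $\sigma_n$ with $\|\sigma_n-\sigma^{\otimes n}\|_1\to0$ such that, for all large $n$, $\operatorname{Tr}H\sigma_n\le e^{na}$ for every $H\in\mathfrak M_{n,\lfloor\kappa n\rfloor}$.*

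*Proof.* Put $\delta=(a-I_\kappa(\sigma))/4$. For a state $\tau$ let $\tilde\tau=\tau/Q_\kappa(\tau)+\eta I$. By uniform continuity, we can choose $\eta\in(0,1)$ so that $Q_\kappa(\tilde\tau)\le e^\delta$ for all $\tau$. Put $\xi_n=\int\tilde\tau^{\otimes n}d\tau$. Then $\xi_n\ge\zeta_{n,\kappa}$. By Theorem 1, $\operatorname{Tr}H\xi_n\le e^{n\delta}$ for every admissible $H$.

Since $\eta I\le\tilde\tau\le2I$, we have $\eta\,\xi_{n-1}\otimes I\le\xi_n\le2\,\xi_{n-1}\otimes I$. By operator monotonicity, $\ln\xi_n$ lies within a constant distance $b$ of an operator acting trivially on the last site. By symmetry the same holds for every site.

We now use the variance bound for Lipschitz observables in product states (cf. [10]), and include its proof. Let $\Psi$ purify $\sigma$, let $e_j$ be the projector onto $\Psi$ at site $j$, and put $v=(\ln\xi_n)\Psi^{\otimes n}$. Then $\|(I-e_j)v\|\le b$. So the variance of $\ln\xi_n$ in $\sigma^{\otimes n}$ is
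$$\|(I-e_1\cdots e_n)v\|^2\le\sum_j\|(I-e_j)v\|^2\le nb^2.$$
By Theorem 3A, the mean of $\ln\xi_n$ is at least $-n(S(\sigma)+I_\kappa(\sigma))-o(n)$.

Define the spectral projectors
$$P=\{\xi_n\ge e^{-n(S(\sigma)+I_\kappa(\sigma)+\delta)}\},\qquad P'=\{\sigma^{\otimes n}\le e^{-n(S(\sigma)-\delta)}\}.$$
By Chebyshev's inequality, both have probability tending to $1$ in $\sigma^{\otimes n}$. Thus $PP'\sigma^{\otimes n}P'P$ differs from $\sigma^{\otimes n}$ by $o(1)$ in trace norm. Moreover,
$$PP'\sigma^{\otimes n}P'P\le e^{-n(S(\sigma)-\delta)}P\le e^{n(I_\kappa(\sigma)+2\delta)}\xi_n.$$
Its normalization $\sigma_n$ has the required properties. $\square$
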